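# Generic differentiability and superlinear convergence of the SQP method for an optimal control problem governed by a fracture propagation model with exact irreversibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study boundary control of one time step of a planar phase-field fracture model in which irreversibility is a constraint rather than a penalty. The state system is then a quasilinear variational inequality. For a residual set of smooth initial phase-fields that extend smoothly by the value one outside the body, we prove strict complementarity, in the sense of capacity, for all controls in $L^2$ simultaneously. For these data and sufficiently large viscosity, the control-to-state operator is continuously Fréchet differentiable on a given ball of controls, every local minimizer is strongly stationary, and the gradients of the penalized objectives converge uniformly on the admissible set. Near a minimizer with quadratic growth, we then prove superlinear convergence of an SQP method whose subproblems retain the complementarity condition and are solved globally in an $L^2$ trust region. No regularity of the free boundary is assumed.

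**Mathematics Subject Classification.** 90C55, 49M41, 49J40, 35R35.

**Keywords and phrases.** Optimal control, phase-field fracture, obstacle problem, strict complementarity, SQP method.

## 1. Introduction

This paper is concerned with optimality conditions and the sequential quadratic programming (SQP) method for the control of irreversible fracture. A boundary force $q$ determines a state $\mathbf u=(u,\varphi)$, consisting of a displacement and a phase-field. The value $\varphi=1$ stands for sound and $\varphi=0$ for broken material. As in Hehl and Neitzel [1], we treat one time step in two space dimensions, starting from a given phase-field $\varphi^-$. In short notation, the problem is

$$
\min_{q\in Q_{\rm ad},\,\mathbf u}\ J(\mathbf u,q):=\frac12\|u-u_d\|^2+\frac\alpha2\|q\|_Q^2
\quad\text{subject to}\quad
\begin{cases}A(\mathbf u)+\lambda=Bq,\\ \lambda\ge0,\quad \varphi\le\varphi^-,\quad \langle\lambda,\varphi^--\varphi\rangle=0.\end{cases}
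\tag{NLP}
$$

The operators are defined in Section 2. They come from the variational model of [6, 7] with a viscous term as in [8]. The constraint $\varphi\le\varphi^-$ forbids healing.

We first summarize what is known. Most of the theory replaces $\lambda$ by the penalty $\gamma[(\varphi-\varphi^-)^+]^3$. For fixed $\gamma$, first- and second-order conditions are given in [2, 4], and local quadratic convergence of the SQP method is proven in [1]. For a class of smooth control problems, Casas and Mateos [9] have since obtained quadratic convergence under no-gap second-order conditions and strict complementarity of the control bounds. The limit $\gamma\to\infty$ is studied in [3, 5]. In [5], a limiting optimality system is derived and an SQP method for the limit problem is discussed. To our knowledge, neither strong stationarity nor convergence of an SQP method has been established for (NLP).

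The difficulty is already present in the obstacle problem. Its solution operator is directionally differentiable, and Gâteaux differentiable at a dense set of right-hand sides [10]. These are the points of strict complementarity, see [16]. A minimizer, however, need not be such a point. Strong stationarity is known for sufficiently rich sets of controls [10, 11] and can fail otherwise [12], while penalization leads in general to C-stationarity [13]. Second-order conditions, and Newton methods for regularized problems, are treated in [14, 15]. The local theory of SQP methods with complementarity-constrained subproblems, due to Scholtes [17] and Nurkanović [18], is finite-dimensional.

We show that, for generic data, the reduced problem has no points of nondifferentiability at all. Consider smooth initial phase-fields that extend smoothly by the value one outside the body. For every $\varphi^-$ in a residual subset of this class, we prove the following.

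1. Every state, for every control in $L^2$, is strictly complementary (Theorem 5.7). This holds for any fixed viscosity $\eta\ge0$.
2. For sufficiently large $\eta$, the reduced objective is continuously differentiable near $Q_{\rm ad}$. All local minimizers, and all limits of stationary points of the penalized problems, are strongly stationary (Theorems 6.3 and 6.4).
3. If in addition a minimizer satisfies quadratic growth, the SQP method with globally solved, complementarity-constrained trust region subproblems converges locally superlinearly. The subproblems may also be penalized, and the radius of convergence is the same for all sufficiently large penalty parameters (Theorem 7.2).

The order of the quantifiers in the first statement is essential: one arbitrarily small smooth change of $\varphi^-$ serves all controls. There is no finite-dimensional analogue, since there strict complementarity fails somewhere on every path of controls along which the active set changes. The generic regularity theorems of Monneau [19] and of Figalli, Ros-Oton and Serra [20] give much more information on the free boundary. They concern almost every member of a monotone one-parameter family, however, and thus say nothing about a particular minimizer.

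The proof runs as follows. If strict complementarity fails, the set where $\lambda>0$ is thin at a set of contact points of positive capacity. In the plane, Wiener's criterion forces $\lambda$ to vanish to infinite order at these points. Since the control acts on the boundary, $\varphi$ is then smoother than $\varphi^-$ there, in the pointwise sense of Calderón and Zygmund [21]. A small rapid oscillation in $\varphi^-$ therefore dominates the higher Taylor coefficients of $\varphi^--\varphi$, uniformly over bounded sets of controls. By an argument of Tougeron [22], it can be chosen so that all these contact points are isolated. The subsequent sensitivity analysis adapts ideas from [10, 13, 16]. The convergence proof compares objective values by means of the growth condition, as is customary in perturbation theory [23].

Section 2 contains the setting and Section 3 the basic estimates. The algorithm is described in Section 4. We prove the genericity theorem in Section 5, differentiability in Section 6, and convergence in Section 7. Two auxiliary proofs are given in the appendix.

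## 2. Problem setting and assumptions

Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon. Let $\Gamma_D\subset\partial\Omega$ be a nonempty finite union of closed segments of positive length, and let $\Gamma=\partial\Omega\setminus\Gamma_D$. The admissible set $Q_{\rm ad}$ is a nonempty bounded closed convex subset of $Q=L^2(\Gamma;\mathbb R^2)$, given for instance by box constraints. We fix a closed ball $Q_0\subset Q$ containing $Q_{\rm ad}$ in its interior.

The data $u_d\in L^2(\Omega;\mathbb R^2)$, $\alpha,\varepsilon>0$, $\kappa\in(0,1)$ and $\eta\ge0$ are fixed. The elasticity tensor $\mathbb C$ is constant, symmetric and positive definite on symmetric matrices. We write $e(u)$ for the symmetric gradient and $g(\varphi)=(1-\kappa)\varphi^2+\kappa$. The norm and inner product of $L^2(\Omega)$ carry no subscript.

By [24], there is $p\in(2,4)$ such that

$$
-\operatorname{div}(a\,\mathbb Ce(\cdot))\colon W^{1,p}_D\to W^{-1,p}_D:=(W_D^{1,p'})^*\ \text{ is invertible, uniformly for measurable }\kappa\le a\le4. \tag{2.1}
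$$

We set

$$
V=H^1_D(\Omega;\mathbb R^2)\times H^1(\Omega),\qquad W=W^{1,p}_D\times(H^1\cap L^\infty),\qquad W^\times=W_D^{-1,p}\times L^{p/2}\hookrightarrow V^*.
$$

Components are denoted by $\mathbf v=(v^u,v^\varphi)$, and $\lambda\in(H^1)^*$ is identified with $(0,\lambda)\in V^*$. For $\mathbf u\in W$ and $\mathbf v\in V$, let $\langle Bq,\mathbf v\rangle=(q,v^u)_Q$ and

$$
\begin{aligned}
\langle A(\mathbf u),\mathbf v\rangle={}&(g(\varphi)\mathbb Ce(u),e(v^u))+\varepsilon(\nabla\varphi,\nabla v^\varphi)-\tfrac1\varepsilon(1-\varphi,v^\varphi)\\
&+\eta(\varphi-\varphi^-,v^\varphi)+(1-\kappa)(\varphi\,\mathbb Ce(u):e(u),v^\varphi).
\end{aligned}
$$

Since $p<4$, the operator $B\colon Q\to W^\times$ is compact. Apart from the linear term containing $\nabla\varphi$, the operator $A$ is a continuous cubic polynomial from $W$ to $W^\times$. Its derivative is symmetric. By Hölder's inequality and $H^1\hookrightarrow L^s$ for $s<\infty$, the map $A'$ is a continuous quadratic polynomial from $W$ to $\mathcal L(V,V^*)$.

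For $m\in\{2,3,\dots,\infty\}$, the initial phase-fields are taken from

$$
\mathcal D^m=\{\varphi^-\in C^m(\mathbb R^2)\mid 0\le\varphi^-\le1,\ \ \varphi^-=1\text{ outside }\Omega,\ \ \varphi^-\not\equiv1\}.
$$

With the $C^m$ topology, this is an open subset of a complete metric space, hence a Baire space. The functions in $\mathcal D^\infty$ with $0<\varphi^-<1$ in $\Omega$ are dense in $\mathcal D^m$. To see this, cut off $1-\varphi^-$ near $\partial\Omega$, mollify, and form a convex combination with one fixed function of this kind. We always assume $\varphi^-\in\mathcal D^2$.

To treat penalty and constraint together, let $R(\varphi;\gamma)=\{\gamma[(\varphi-\varphi^-)^+]^3\}$ for $1\le\gamma<\infty$. Let

$$
R(\varphi;\infty)=\{\lambda\in(H^1)^*\mid\lambda\ge0,\ \langle\lambda,\varphi^--\varphi\rangle=0\}
$$

if $\varphi\le\varphi^-$, and $R(\varphi;\infty)=\emptyset$ otherwise. We will often use that

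$$
\lambda\in R(\varphi;\infty),\quad \zeta\in H^1,\quad|\zeta|\le\varphi^--\varphi\quad\Longrightarrow\quad\langle\lambda,|\zeta|\rangle=\langle\lambda,\zeta\rangle=0. \tag{2.2}
$$

The state system asks for $\mathbf u\in W$ and $\lambda$ with

$$
A(\mathbf u)+\lambda=Bq,\qquad\lambda\in R(\varphi;\gamma). \tag{EL$^\gamma$}
$$

Let $c_0$ be the bound for $\|u\|_{1,p}$ that (2.1) provides for loads in $Q_0$. Define the convex set

$$
\mathcal U=\{\mathbf u\in W\mid\|u\|_{1,p}\le c_0+1,\ |\varphi|\le2\}.
$$

For $\mathbf u\in\mathcal U$, Young's inequality gives

$$
\langle A'(\mathbf u)\mathbf v,\mathbf v\rangle\ge\kappa(\mathbb Ce(v^u),e(v^u))+\varepsilon\|\nabla v^\varphi\|^2+(\tfrac1\varepsilon+\eta)\|v^\varphi\|^2-7(\mathbb Ce(u):e(u),(v^\varphi)^2).
$$

The subtracted term is at most $c\|v^\varphi\|_{2p/(p-2)}^2\le\frac\varepsilon2\|\nabla v^\varphi\|^2+\eta_0\|v^\varphi\|^2$, where $\eta_0$ is independent of $\eta$, $\gamma$ and $\varphi^-$.

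**Assumption 2.1** (Viscosity). In Sections 3.2, 4, 6 and 7, we assume $\eta\ge\eta_0$. By Korn's inequality, $A'(\mathbf u)$ is then coercive on $V$, uniformly for $\mathbf u\in\mathcal U$.

## 3. Preliminary results for (EL$^\gamma$)

### 3.1. Regularity and compactness

**Lemma 3.1.** *For every $q\in Q$ and $\gamma\in[1,\infty]$, the system (EL$^\gamma$) has a solution, and every solution satisfies $0\le\varphi\le1$. If $\gamma=\infty$, then $\varphi$ is Hölder continuous on $\overline\Omega$, the contact set*

$$
\mathcal A=\{x\in\overline\Omega\mid\varphi(x)=\varphi^-(x)\}
$$

*is a compact subset of $\Omega$, and $\lambda$ is a function with*

$$
0\le\lambda\le\varepsilon\|\Delta\varphi^-\|_\infty+\tfrac1\varepsilon+\eta. \tag{3.1}
$$

*Proof.* The system is the first-order condition for the energy

$$
\tfrac12(g(\varphi)\mathbb Ce(u),e(u))+\tfrac\varepsilon2\|\nabla\varphi\|^2+\tfrac1{2\varepsilon}\|1-\varphi\|^2+\tfrac\eta2\|\varphi-\varphi^-\|^2-(q,u)_Q,
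$$

with the penalty or the constraint added. A minimizer exists by the direct method. It satisfies $0\le\varphi\le1$ by truncation and lies in $W$ by (2.1). For an arbitrary solution, the same bounds follow by testing with $\min(\varphi,0)$ and $(\varphi-1)^+$.

Let $\gamma=\infty$. With the natural boundary condition, we have

$$
(-\varepsilon\Delta+\tfrac1\varepsilon+\eta)(1-\varphi)=\eta(1-\varphi^-)+(1-\kappa)\varphi\,\mathbb Ce(u):e(u)+\lambda\ge0. \tag{3.2}
$$

The weak Harnack inequality ([25], Theorem 8.18) holds up to the boundary by bi-Lipschitz reflection. It gives $1-\varphi\ge c\int_\Omega(1-\varphi)\ge c\int_\Omega(1-\varphi^-)>0$. Thus $\varphi^--\varphi$ is bounded away from zero near $\partial\Omega$, and $\lambda$ vanishes there.

The Lewy–Stampacchia inequality ([26], Chapter 5) gives $0\le\lambda\le(\varepsilon\Delta\varphi^-+F)^+$, where

$$
F=\tfrac1\varepsilon(1-\varphi)-\eta(\varphi-\varphi^-)-(1-\kappa)\varphi\,\mathbb Ce(u):e(u)\le\tfrac1\varepsilon+\eta.
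$$

This proves (3.1). The right-hand side of (3.2) now lies in $L^{p/2}$ with $p/2>1$, so $\varphi$ is Hölder continuous. ∎

**Lemma 3.2.** *Let $\varphi_i^-\to\varphi^-$ in $\mathcal D^2$ and $q_i\rightharpoonup q$ in $Q$, and let $(\mathbf u_i,\lambda_i)$ be corresponding solutions of (EL$^\infty$). Then a subsequence converges in $W\times(H^1)^*$ to a solution for $(\varphi^-,q)$, with $\lambda_i\rightharpoonup^*\lambda$ in $L^\infty$.*

*Proof.* By (3.1), a subsequence of $\lambda_i$ converges as stated. By (2.1), the right-hand sides in (3.2) are bounded in $L^{p/2}$. Hence $\varphi_i$ is relatively compact in $H^1\cap C(\overline\Omega)$. Uniform convergence of $g(\varphi_i)$, compactness of $B$ and (2.1) give convergence of $u_i$ in $W^{1,p}$. All relations in (EL$^\infty$) pass to the limit. ∎

### 3.2. Estimates independent of the penalty parameter

We use Stampacchia's truncation estimate ([27], Chapter II, Appendix B) in the following form. Let $r>1$, $v\in H^1$ and $t_0\ge0$. Suppose that

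$$
\|(v-t)^+\|_{H^1}^2\le(F,(v-t)^+)+(F_1,\nabla(v-t)^+)\qquad\text{for all }t\ge t_0.
$$

Then, with constants $c,\beta_0>0$ depending only on $r$ and $\Omega$,

$$
v\le t_0+c(\|F\|_r+\|F_1\|_\infty)\,|\{v>t_0\}|^{\beta_0}. \tag{3.3}
$$

In this subsection, $1/r=1/2+1/p$.

**Lemma 3.3.** *Let $M=\int_0^1A'((1-s)\mathbf w_0+s\mathbf w_1)\,ds$ with $\mathbf w_0,\mathbf w_1\in\mathcal U$. Let $\mathbf y_1,\mathbf y_2\in V$ and $\lambda_i\in R(y_i^\varphi;\gamma)$ satisfy*

$$
M(\mathbf y_1-\mathbf y_2)+\lambda_1-\lambda_2=\mathbf f\in W^\times.
$$

*Then $\|\mathbf y_1-\mathbf y_2\|_V\le c\|\mathbf f\|_{V^*}$ and $\|\mathbf y_1-\mathbf y_2\|_W\le c\|\mathbf f\|_{W^\times}$, with $c$ independent of $\gamma\in[1,\infty]$ and of $\mathbf w_0,\mathbf w_1$.*

*Proof.* Put $\mathbf d=\mathbf y_1-\mathbf y_2$. The first estimate follows from coercivity and the monotonicity of $R$. The equation has the form

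$$
\begin{aligned}
-\operatorname{div}(a_0\mathbb Ce(d^u))&=f^u+\operatorname{div}(a_1d^\varphi),\\
(-\varepsilon\Delta+\tfrac1\varepsilon+\eta)d^\varphi+\lambda_1-\lambda_2&=f^\varphi-a_1:e(d^u)-a_2d^\varphi,
\end{aligned} \tag{3.4}
$$

with $\kappa\le a_0\le4$ and $\|a_1\|_p+\|a_2\|_{p/2}\le c$. The second right-hand side is bounded in $L^r$ by $c\|\mathbf f\|_{W^\times}$. For $t\ge0$, we have $\langle\lambda_1-\lambda_2,(d^\varphi-t)^+\rangle\ge0$. For $\gamma=\infty$, this follows from (2.2). Applying (3.3) to $\pm d^\varphi$ bounds $\|d^\varphi\|_\infty$. The first equation and (2.1) then bound $\|d^u\|_{1,p}$. ∎

All states with $q\in Q_0$ lie in $\mathcal U$. They are therefore unique, and we denote them by $G_\gamma(q)$. By the compactness of $B$, the operator $G_\gamma$ maps weakly convergent sequences in $Q_0$ to convergent sequences in $W$. We write

$$
G=G_\infty,\qquad f_\gamma(q)=J(G_\gamma(q),q),\qquad f=f_\infty.
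$$

In particular, (NLP) has a solution.

For $\mathbf w\in\mathcal U$ and $q\in Q_0$, we also consider the partially linearized system

$$
A(\mathbf w)+A'(\mathbf w)(\mathbf y-\mathbf w)+\lambda=Bq,\qquad\lambda\in R(y^\varphi;\gamma). \tag{3.5}
$$

It is the optimality condition of a strongly convex problem and has a unique solution $\mathbf y=G_\gamma(q;\mathbf w)\in V$. Comparison with $G_\gamma(q)$ by Lemma 3.3 shows that $\mathbf y\in W$.

**Lemma 3.4.** *There are $c,\beta>0$ such that, for all $q\in Q_0$, $\mathbf w\in\mathcal U$ and $1\le\gamma<\infty$,*

$$
\|G_\gamma(q)-G(q)\|_W+\|G_\gamma(q;\mathbf w)-G_\infty(q;\mathbf w)\|_W\le c\gamma^{-2\beta}.
$$

*Proof.* In either case, call the two solutions $\mathbf y_\gamma$ and $\mathbf y_\infty$. Their difference satisfies $M\mathbf d+\lambda_\gamma-\lambda_\infty=0$, with $M$ as in Lemma 3.3. The pair $(\mathbf y_\infty,\lambda_\infty)$ is uniformly bounded in $V\times(H^1)^*$, as one sees by testing with $\mathbf y_\infty-(0,\varphi^-)$.

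Put $v=(y_\gamma^\varphi-\varphi^-)^+$ and $s=\|v\|_\infty$. Testing with $\mathbf d$ gives

$$
c\|\mathbf d\|_V^2+\gamma\|v\|_4^4\le\langle\lambda_\infty,d^\varphi\rangle\le\langle\lambda_\infty,v\rangle\le c's. \tag{3.6}
$$

The first inequality bounds $\|\mathbf d\|_V$ and $\gamma\|v\|_4^4$. Consequently, $-\varepsilon\Delta y_\gamma^\varphi+\lambda_\gamma$ is bounded in $L^r$. We test this expression with $(v-t)^+$ and apply (3.3) with $F_1=-\nabla\varphi^-$. This gives $s\le t_0+c(\gamma t_0^4)^{-\beta_0}$ for every $t_0>0$. With $t_0=\gamma^{-1/8}$, we see that $s$ decays like a power of $\gamma$.

For $t\ge s$, we have $\langle\lambda_\infty,(d^\varphi-t)^+\rangle=0$ by (2.2). For $t\ge0$, we have $\langle\lambda_\gamma,(-d^\varphi-t)^+\rangle=0$. The argument following (3.4) thus yields $\|\mathbf d\|_W\le c(s+\|\mathbf d\|_V)$, and (3.6) completes the proof. ∎

## 4. The SQP method

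We linearize $A$ and leave the irreversibility condition unchanged. Given an iterate $(\mathbf u^k,q^k,\mathbf z^k)\in\mathcal U\times Q_{\rm ad}\times V$, a radius $\omega>0$ and $\gamma_k\in[1,\infty]$, the subproblem is

$$
\begin{cases}
\min\limits_{\mathbf y,q}\ J(\mathbf y,q)-\frac12\langle A''(\mathbf u^k)[\mathbf y-\mathbf u^k,\mathbf y-\mathbf u^k],\mathbf z^k\rangle\\[2pt]
\text{s.t. }\ \mathbf y=G_{\gamma_k}(q;\mathbf u^k),\quad q\in Q_{\rm ad},\quad\|q-q^k\|_Q\le\omega.
\end{cases} \tag{QP$_k$}
$$

Our main interest is $\gamma_k=\infty$, where (QP$_k$) has a quadratic objective and a linear complementarity system as its state equation. Let $m_k(q)$ denote the reduced objective. It is weakly lower semicontinuous by Lemma 3.3 and the compactness of $B$. Hence (QP$_k$) has a global solution.

To update the adjoint state, let $\lambda\in R(\varphi;\gamma)$ with $\varphi\in H^1\cap L^\infty$. We define a set $\mathcal N_\gamma(\varphi,\lambda)$ of pairs $(\zeta,\mu)\in H^1\times(H^1)^*$. For $\gamma<\infty$, it is given by $\mu=3\gamma[(\varphi-\varphi^-)^+]^2\zeta$. For $\gamma=\infty$, it is given by the relations of C-stationarity,

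$$
\langle\lambda,|\zeta|\rangle=0,\qquad\langle\mu,\zeta\rangle\ge0,\qquad\mu=0\ \text{ on }H(\varphi),
$$

where

$$
H(\varphi):=\overline{\operatorname{span}}\,\{\xi\in H^1\mid|\xi|\le\varphi^--\varphi\}\subset H^1.
$$

**Algorithm 4.1.** Choose $(\mathbf u^0,q^0,\mathbf z^0)\in\mathcal U\times Q_{\rm ad}\times V$ and $\omega>0$. For $k=0,1,\dots$:

1. Choose $\gamma_k\in[1,\infty]$ and a global solution $(\mathbf u^{k+1},q^{k+1})$ of (QP$_k$). Let $\lambda^{k+1}$ be its multiplier in (3.5).
2. Choose $\mathbf z^{k+1}\in V$ and $\mu$ with $(z^{\varphi,k+1},\mu)\in\mathcal N_{\gamma_k}(\varphi^{k+1},\lambda^{k+1})$ and
$$
A'(\mathbf u^k)\mathbf z^{k+1}+\mu=(u^{k+1}-u_d,0)-A''(\mathbf u^k)[\mathbf u^{k+1}-\mathbf u^k,\mathbf z^k]. \tag{4.1}
$$

Step 2 is always possible if $\mathbf u^k\in\mathcal U$. For $\gamma_k<\infty$, it is a coercive linear equation. For $\gamma_k=\infty$, one may apply the Lax–Milgram lemma on $H_D^1\times H(\varphi^{k+1})$ and use (2.2).

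## 5. Strict complementarity for all controls

In this section, $\eta\ge0$ is arbitrary, and a *solution* is any solution of (EL$^\infty$). Capacity means $H^1$-capacity, and Sobolev functions are identified with their quasicontinuous representatives.

By [28], Theorem 9.1.3, a function in $H^1$ vanishes quasi-everywhere (q.e.) on the compact set $\mathcal A$ if and only if it is a limit of bounded functions vanishing near $\mathcal A$. Since $\varphi$ is continuous, both conditions describe $H(\varphi)$. By (2.2), this space is contained in the closed subspace

$$
K(\lambda)=\{\zeta\in H^1\mid\langle\lambda,|\zeta|\rangle=0\}.
$$

**Definition 5.1.** A solution is *strictly complementary* if $K(\lambda)=H(\varphi)$. We denote by $\mathcal R$ the set of all $\varphi^-\in\mathcal D^2$ such that every solution, for every $q\in Q$, is strictly complementary.

### 5.1. Thin contact points

For a solution and $n,N\in\mathbb N$, put

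$$
T_{n,N}=\Big\{x\in\mathcal A\ \Big|\ \operatorname{dist}(x,\partial\Omega)\ge\tfrac1n,\quad\int_{B_r(x)}\lambda\le nr^N\ \text{ for all }0<r\le\tfrac1n\Big\}.
$$

These sets are compact and increase with $n$.

**Lemma 5.2.** *If, for some $N$, all the sets $T_{n,N}$ have capacity zero, then the solution is strictly complementary.*

*Proof.* Let $\zeta\in K(\lambda)$. Then $\zeta=0$ a.e. on $\{\lambda>0\}$. Choose an $F_\sigma$ set $E\subset\{\zeta=0\}$ that contains almost all of $\{\lambda>0\}$. The function $\zeta$ is finely continuous q.e. ([28], Theorem 6.4.5). Hence $E$ is thin at quasi-every $x\in\mathcal A$ with $\zeta(x)\ne0$.

Fix such a point. Let $c_j$ be the logarithmic capacity of $E_j=\{y\in E\mid 2^{-j}<|y-x|\le2^{1-j}\}$. Wiener's criterion and Pólya's inequality ([29], Theorems 5.4.1 and 5.3.5) state that

$$
\sum_j\frac{j}{\log(2/c_j)}<\infty,\qquad|E_j|\le\pi c_j^2.
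$$

The terms of the series tend to zero. Therefore $c_j$ decays faster than any exponential, and $|E\cap B_r(x)|=O(r^N)$. Since $\lambda$ is bounded, $x\in T_{n,N}$ for some $n$. It follows that $\zeta=0$ q.e. on $\mathcal A$. ∎

### 5.2. Taylor expansion at thin contact points

Fix a ball $B_{r_0}(x_0)$ with $r_0\le1$, and write

$$
|h|_r=\Big(|B_r|^{-1}\int_{B_r(x_0)}|h|^4\Big)^{1/4}.
$$

For $j\ge0$, let $[h]_j$ be the infimum of all $b$ with the following property: there is a polynomial $P$ in $x-x_0$ of degree at most $j$, with coefficients bounded by $b$, such that

$$
|h-P|_r\le b\,r^{j+1/2}\qquad\text{for }0<r\le r_0.
$$

The polynomial is unique, and its truncations are the polynomials of lower order. We have the product rule

$$
[h\tilde h]_j\le c\|\tilde h\|_\infty[h]_j+c\sum_{i=0}^j[h]_i[\tilde h]_{j-i}, \tag{5.1}
$$

where the term $i=0$ can be omitted if $P(x_0)=0$. Indeed, let $P_i$ be the homogeneous parts of $P$. Write $h\tilde h=(h-P)\tilde h+\sum_iP_i\tilde h$, and expand $\tilde h$ to order $j-i$ in the $i$th term.

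The next estimate is of Calderón–Zygmund type [21]. A proof is given in Appendix A.1.

**Lemma 5.3.** *Let $L=\Delta$ or $L=\operatorname{div}\mathbb Ce(\cdot)$, and let $v\in W^{1,4}(B_{r_0}(x_0))$ solve $Lv=\operatorname{div}F$ with $[F]_j<\infty$. Then*

$$
[\nabla v]_j\le c([F]_j+\|\nabla v\|_4),
$$

*with $c$ depending only on $j$, $r_0$ and $L$. The polynomial associated with $\nabla v$ is a gradient.*

We apply it to initial phase-fields that oscillate on a small scale $\delta$.

**Lemma 5.4.** *Fix integers $n\ge1$, $m\ge2$ and $\ell\ge m+2$. For small $\delta\in(0,1]$, let $\varphi^-_\delta\in\mathcal D^\infty$ satisfy*

$$
\|\varphi_\delta^-\|_{C^j}\le c_1\delta^{-(j-m-1)^+}\qquad(0\le j\le\ell).
$$

*Consider a solution for $\varphi_\delta^-$ with $\|q\|_Q\le n$, and a point $x_0\in T_{n,4\ell}$. Then there is a polynomial $P$ of degree at most $\ell$ with $P(0)=\varphi(x_0)$ and*

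$$
\nabla\varphi(x_0+y)=\nabla P(y)+O(|y|^{\ell-1/2})\qquad(y\to0).
$$

*Its coefficients of degree $j$ are bounded by $c\,\delta^{-(j-m-2)^+}$, where $c$ is independent of $\delta$, $q$, the solution and $x_0$.*

*Proof.* Let $r_0=1/(2n)$ and $b_j=\delta^{-(j-m-2)^+}$. These numbers are nondecreasing in $j$ and satisfy $b_ib_j\le b_{i+j}$.

The proof of Lemma 3.1 bounds $\lambda$ in $L^\infty$, $u$ in $W^{1,p}$ and $\varphi$ in a Hölder space, uniformly. Interior Schauder estimates then bound $\nabla u$ locally. Next, (3.2) bounds $\varphi$ in $W^{2,s}_{\rm loc}$ for every $s<\infty$, and hence $u$ in $C^{2,1/2}_{\rm loc}$. In particular,

$$
[\varphi]_j+[\nabla u]_j\le cb_j \tag{5.2}
$$

holds for $j=0,1$.

Let $2\le j\le\ell$, and assume (5.2) for all smaller indices. We have $\varepsilon\Delta\varphi=F$ with

$$
F=\tfrac1\varepsilon(\varphi-1)+\eta\varphi+(1-\kappa)\varphi\,\mathbb Ce(u):e(u)-\eta\varphi_\delta^-+\lambda.
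$$

By (5.1), the first three terms contribute at most $cb_{j-2}$ to $[F]_{j-2}$. The fourth contributes at most $c\|\varphi_\delta^-\|_{C^{j-1}}\le cb_j$. Since $x_0\in T_{n,4\ell}$ and $\lambda$ is bounded, $|\lambda|_r\le cr^{\ell-1/2}$. Altogether, $[F]_{j-2}\le cb_j$.

Lemma 5.3, applied to $\partial_1\varphi$ and $\partial_2\varphi$, gives $[\nabla^2\varphi]_{j-2}\le cb_j$. The associated matrix polynomial is symmetric and its rows are gradients. It is therefore the Hessian of a polynomial $P$ in $y=x-x_0$, which we normalize by $P(0)=\varphi(x_0)$ and $\nabla P(0)=\nabla\varphi(x_0)$. Morrey's inequality yields

$$
|\nabla\varphi(x_0+y)-\nabla P(y)|\le cb_j|y|^{j-1/2}\qquad(|y|\le r_0). \tag{5.3}
$$

Hence $[\varphi]_j\le cb_j$.

Now put $h=1-g(\varphi)/g(\varphi(x_0))$. Then $\operatorname{div}\mathbb Ce(u)=\operatorname{div}(h\,\mathbb Ce(u))$, and $[h]_i\le cb_i$ for $i\le j$. Since $h(x_0)=0$, the product rule only requires expansions of $e(u)$ up to order $j-1$. It gives $[h\,\mathbb Ce(u)]_j\le cb_j$, and Lemma 5.3 gives $[\nabla u]_j\le cb_j$.

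This closes the induction. The claims follow from (5.2) and from (5.3) with $j=\ell$. ∎

The oscillation is provided by an algebraic lemma, proven in Appendix A.2.

**Lemma 5.5.** *For every integer $m\ge2$, there are $\ell\ge m+2$, a trigonometric polynomial $\psi$ on $\mathbb R^2$ and $\tau>0$ with the following property. Let $P$ be a polynomial of degree at most $\ell$ with $P(0)=0$ and $\nabla P(0)=0$. Suppose that its coefficients of degrees $m+2,\dots,\ell$ differ by less than $\tau$ from the corresponding Taylor coefficients of $\psi$ at some point. Then*

$$
\liminf_{y\to0}|y|^{1-\ell}|\nabla P(y)|>0. \tag{5.4}
$$

No bound is required for the coefficients of lower degree.

**Proposition 5.6.** *Let $2\le m<\infty$ and $n\in\mathbb N$, and take $\ell$ from Lemma 5.5. For a dense set of $\varphi^-\in\mathcal D^m$, the set $T_{n,4\ell}$ is finite for every solution with $\|q\|_Q\le n$.*

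*Proof.* It suffices to approximate a function $\varphi_0^-\in\mathcal D^\infty$ with $0<\varphi_0^-<1$ in $\Omega$. Choose $\chi\in C_c^\infty(\Omega)$ equal to one at all points of $\Omega$ with distance at least $1/(2n)$ from the boundary. Set

$$
\varphi_\delta^-(x)=\varphi_0^-(x)+\delta^{m+1}\chi(x)\psi(x/\delta).
$$

For small $\delta$, these functions satisfy the hypotheses of Lemma 5.4, and they converge to $\varphi_0^-$ in $C^m$.

Consider a solution for $\varphi_\delta^-$ with $\|q\|_Q\le n$, and let $x_0\in T_{n,4\ell}$. The function $w=\varphi_\delta^--\varphi$ is nonnegative and $C^1$ in $\Omega$, so $w$ and $\nabla w$ vanish on $\mathcal A$. Let $P_w$ be the Taylor polynomial of degree $\ell$ of $\varphi_\delta^-$ at $x_0$, minus the polynomial of Lemma 5.4. It has no constant or linear term, and

$$
\nabla w(x_0+y)=\nabla P_w(y)+O(|y|^{\ell-1/2}). \tag{5.5}
$$

Consider the coefficients of $\delta^{-m-1}P_w(\delta y)$ of a degree $j\in\{m+2,\dots,\ell\}$. They consist of three contributions:

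- the oscillation gives exactly the Taylor coefficients of $\psi$ at $x_0/\delta$;
- the function $\varphi_0^-$ gives $O(\delta^{j-m-1})=O(\delta)$;
- by Lemma 5.4, the function $\varphi$ gives $O(\delta^{j-m-1}\delta^{m+2-j})=O(\delta)$.

These bounds are uniform in the control, the solution and $x_0$. For small $\delta$, Lemma 5.5 therefore applies. Property (5.4) is invariant under rescaling, so it holds for $P_w$. By (5.5), $\nabla w$ has no zero in a punctured neighborhood of $x_0$.

Every point of the compact set $T_{n,4\ell}$ is thus isolated in $\mathcal A$, and the set is finite. ∎

### 5.3. The genericity theorem

We can now prove our first main result.

**Theorem 5.7.** *Let $\eta\ge0$. For every $m\in\{2,3,\dots,\infty\}$, the set $\mathcal R\cap\mathcal D^m$ is a dense $G_\delta$ subset of $\mathcal D^m$. Thus, for a generic initial phase-field in $\mathcal D^m$, all solutions of (EL$^\infty$), for all $q\in L^2(\Gamma;\mathbb R^2)$, are strictly complementary.*

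*Proof.* *Step 1: $\mathcal R$ is a $G_\delta$ set.* Let $(\xi_j)$ be dense in the unit ball of $H^1$. To a solution we assign the number

$$
D=\sum_j2^{-j}\big(\operatorname{dist}(\xi_j,H(\varphi))-\operatorname{dist}(\xi_j,K(\lambda))\big)\ge0.
$$

It vanishes exactly if the solution is strictly complementary.

Consider a convergent sequence of solutions as in Lemma 3.2. A bounded function in $H^1$ vanishing near the limiting contact set belongs to $H(\varphi_i)$ for large $i$. Hence

$$
\limsup_i\operatorname{dist}(\xi_j,H(\varphi_i))\le\operatorname{dist}(\xi_j,H(\varphi)).
$$

If $\zeta_i\in K(\lambda_i)$ and $\zeta_i\rightharpoonup\zeta$ in $H^1$, then $|\zeta_i|\rightharpoonup|\zeta|$, and so $\zeta\in K(\lambda)$. Hence

$$
\liminf_i\operatorname{dist}(\xi_j,K(\lambda_i))\ge\operatorname{dist}(\xi_j,K(\lambda)).
$$

Thus $D$ is upper semicontinuous. By Lemma 3.2, the set

$$
\mathcal O_n=\{\varphi^-\in\mathcal D^2\mid D<1/n\text{ for every solution with }\|q\|_Q\le n\}
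$$

has a closed complement. Moreover, $\mathcal R=\bigcap_n\mathcal O_n$.

*Step 2: density for $m<\infty$.* Take $\ell$ from Lemma 5.5 and set

$$
\mathcal O_n'=\{\varphi^-\in\mathcal D^m\mid\operatorname{cap}T_{n,4\ell}<1/n\text{ for every solution with }\|q\|_Q\le n\}.
$$

Finite sets have capacity zero, so $\mathcal O_n'$ is dense by Proposition 5.6.

Along a convergent sequence of solutions, the conditions defining $T_{n,4\ell}$ pass to limits of points. These sets are therefore eventually contained in any open neighborhood of the set $T_{n,4\ell}$ of the limit. By outer regularity, their capacity is upper semicontinuous. Lemma 3.2 now shows that $\mathcal O_n'$ is open.

By Baire's theorem, $\bigcap_n\mathcal O_n'$ is dense. For $\varphi^-$ in this intersection and any solution, we have

$$
\operatorname{cap}T_{n,4\ell}\le\operatorname{cap}T_{n',4\ell}<1/n'\qquad\text{for all large }n'.
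$$

Lemma 5.2 gives $\varphi^-\in\mathcal R$.

*Step 3: density for $m=\infty$.* For every finite $m$, the set $\mathcal O_n\cap\mathcal D^m$ is open and dense in $\mathcal D^m$, and $\mathcal D^\infty$ is dense in $\mathcal D^m$. Hence $\mathcal O_n\cap\mathcal D^\infty$ is dense in $\mathcal D^\infty$ for each $C^m$ norm, and thus for the $C^\infty$ topology. It is also open. Baire's theorem completes the proof. ∎

**Remark 5.8.** Some smooth data must be excluded. Let $q\ne0$, and let $\chi\in C_c^\infty(\Omega;[0,1])$ equal one on a disc. Minimize the energy from Lemma 3.1 without constraint, with the viscous term replaced by $\frac\eta2\int(1-\chi)(1-\varphi)^2$. A minimizer is smooth in $\Omega$ and satisfies $0\le\varphi<1$ there. Put $\varphi^-=1-\chi(1-\varphi)\in\mathcal D^\infty$. The minimizer then solves (EL$^\infty$) with $\lambda=0$ and $\mathcal A=\{\chi=1\}$. Hence $\varphi^-\notin\mathcal R$.

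## 6. Differentiability and optimality conditions for (NLP)

Assumption 2.1 is again in force. For $q\in Q_0$ with state $\mathbf u=G(q)$, and for $\mathbf f\in V^*$, let $\mathcal G_q\mathbf f$ be the solution of

$$
\mathbf y\in H_D^1\times H(\varphi),\qquad\langle A'(\mathbf u)\mathbf y,\mathbf v\rangle=\langle\mathbf f,\mathbf v\rangle\quad\forall\,\mathbf v\in H_D^1\times H(\varphi).
$$

The operator $\mathcal G_q$ is bounded and symmetric. We define the adjoint state by

$$
\mathbf z(q)=\mathcal G_q(u-u_d,0).
$$

In the next two statements, $\bar q\in Q_0$ is a control whose solution $(\bar{\mathbf u},\bar\lambda)$ is strictly complementary, with contact set $\bar{\mathcal A}$.

**Lemma 6.1.** *Let $M_i\to A'(\bar{\mathbf u})$ in $\mathcal L(V,V^*)$, $\mathbf f_i\rightharpoonup\mathbf f$ in $V^*$, and $0\le\lambda_i\to\bar\lambda$ in $(H^1)^*$. Let $\mathbf y_i\in V$ and $\mu_i\in(H^1)^*$ satisfy:*

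*(a) $M_i\mathbf y_i+\mu_i=\mathbf f_i$ and $\langle\mu_i,y_i^\varphi\rangle\ge0$;*

*(b) for each bounded $\zeta\in H^1$ vanishing near $\bar{\mathcal A}$, we have $\langle\mu_i,\zeta\rangle=0$ for large $i$;*

*(c) $\langle\lambda_i,|y_i^\varphi|\rangle\le t_i(1+\langle\mu_i,y_i^\varphi\rangle)$ with $t_i\to0$.*

*Then $\mathbf y_i\rightharpoonup\mathcal G_{\bar q}\mathbf f$ in $V$. The convergence is strong if $\mathbf f_i\to\mathbf f$ strongly.*

*Proof.* By (a) and coercivity, $\|\mathbf y_i\|_V$ and $\langle\mu_i,y_i^\varphi\rangle$ are bounded. Let $\mathbf y$ be a weak accumulation point. Condition (c) gives $\langle\bar\lambda,|y^\varphi|\rangle=0$, so $y^\varphi\in K(\bar\lambda)=H(\bar\varphi)$. By (b), the equation defining $\mathcal G_{\bar q}\mathbf f$ holds for a dense set of test functions. Hence $\mathbf y=\mathcal G_{\bar q}\mathbf f$, and the whole sequence converges weakly.

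If $\mathbf f_i\to\mathbf f$ strongly, then

$$
\limsup_i\langle M_i\mathbf y_i,\mathbf y_i\rangle\le\langle\mathbf f,\mathbf y\rangle=\langle A'(\bar{\mathbf u})\mathbf y,\mathbf y\rangle.
$$

Coercivity gives strong convergence. ∎

The lemma applies both to adjoint equations and to difference quotients.

**Corollary 6.2.**

*(i) Let $\gamma_i\in[1,\infty]$ and $\lambda_i\in R(\varphi_i;\gamma_i)$, with $\varphi_i\to\bar\varphi$ in $L^\infty$ and $\lambda_i\to\bar\lambda$ in $(H^1)^*$. Let $M_i\to A'(\bar{\mathbf u})$ in $\mathcal L(V,V^*)$ and $(y_i^\varphi,\mu_i)\in\mathcal N_{\gamma_i}(\varphi_i,\lambda_i)$. If $M_i\mathbf y_i+\mu_i\to\mathbf f$ in $V^*$, then $\mathbf y_i\to\mathcal G_{\bar q}\mathbf f$ in $V$.*

*(ii) Let $\mathbf u_i,\tilde{\mathbf u}_i\in\mathcal U$, $\lambda_i\in R(\varphi_i;\infty)$ and $\tilde\lambda_i\in R(\tilde\varphi_i;\infty)$. Suppose that $\mathbf h_i=A(\mathbf u_i)+\lambda_i$ and $\tilde{\mathbf h}_i=A(\tilde{\mathbf u}_i)+\tilde\lambda_i$ both converge to $B\bar q$ in $W^\times$. If $0<t_i\to0$ and $(\mathbf h_i-\tilde{\mathbf h}_i)/t_i\rightharpoonup\mathbf f$ in $V^*$, then*

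$$
(\mathbf u_i-\tilde{\mathbf u}_i)/t_i\rightharpoonup\mathcal G_{\bar q}\mathbf f\quad\text{in }V.
$$

*If the first quotients converge strongly, so do the second.*

*Proof.* (i) Condition (a) is clear. For $\zeta$ as in (b) and large $i$, the function $\varphi^--\varphi_i$ is bounded below by a positive constant on the support of $\zeta$. This gives (b). Condition (c) is trivial for $\gamma_i=\infty$. Otherwise, put $v_i=(\varphi_i-\varphi^-)^+$. Then $\|v_i\|_\infty\to0$, and

$$
\langle\lambda_i,|y_i^\varphi|\rangle=\gamma_i\int v_i^3|y_i^\varphi|\le\|v_i\|_\infty^{1/2}\big(\langle\lambda_i,1\rangle+\langle\mu_i,y_i^\varphi\rangle\big).
$$

(ii) By Lemma 3.3, both sequences of states converge to $\bar{\mathbf u}$ in $W$. Hence $\lambda_i\to\bar\lambda$ in $(H^1)^*$. Let $M_i$ be the mean of $A'$ over the segment between the two states, and set

$$
\mathbf y_i=(\mathbf u_i-\tilde{\mathbf u}_i)/t_i,\qquad\mu_i=(\lambda_i-\tilde\lambda_i)/t_i.
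$$

Condition (a) follows from monotonicity, and (b) from (2.2). Finally, $|\varphi_i-\tilde\varphi_i|\le(\varphi^--\varphi_i)+(\varphi^--\tilde\varphi_i)$. Complementarity therefore gives

$$
\langle\lambda_i,|\varphi_i-\tilde\varphi_i|\rangle\le\langle\lambda_i,\varphi^--\tilde\varphi_i\rangle\le\langle\lambda_i-\tilde\lambda_i,\varphi_i-\tilde\varphi_i\rangle.
$$

Division by $t_i$ yields (c). ∎

**Theorem 6.3.** *Let $\varphi^-\in\mathcal R$ and $\eta\ge\eta_0$. Then $G\colon\operatorname{int}Q_0\to V$ and $f\colon\operatorname{int}Q_0\to\mathbb R$ are continuously Fréchet differentiable, with*

$$
G'(q)=\mathcal G_qB,\qquad\nabla f(q)=B^*\mathbf z(q)+\alpha q.
$$

*For every local minimizer $\bar q$ of (NLP), there is exactly one pair $(\bar{\mathbf z},\bar\mu)\in V\times(H^1)^*$ with*

$$
\begin{gathered}
A'(\bar{\mathbf u})\bar{\mathbf z}+\bar\mu=(\bar u-u_d,0),\qquad\bar z^\varphi\in H(\bar\varphi),\qquad\bar\mu=0\ \text{ on }H(\bar\varphi),\\
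(B^*\bar{\mathbf z}+\alpha\bar q,\,q-\bar q)_Q\ge0\qquad\forall\,q\in Q_{\rm ad}.
\end{gathered} \tag{6.1}
$$

*Proof.* Since $\varphi^-\in\mathcal R$, Corollary 6.2 applies at every $q\in Q_0$. Let $\|h_i\|_Q=1$ and $0<t_i\to0$. Along a subsequence, $h_i\rightharpoonup h$, and hence $Bh_i\to Bh$. By part (ii),

$$
t_i^{-1}\big(G(q+t_ih_i)-G(q)\big)-\mathcal G_qBh_i\to0\quad\text{in }V.
$$

This proves Fréchet differentiability.

If $q_i\to q$, the states converge in $W$ and the multipliers in $(H^1)^*$. Part (i) gives $\mathcal G_{q_i}Bh_i\to\mathcal G_qBh$. Thus $G'$ is continuous in the operator norm. The remaining claims follow from the chain rule, the symmetry of $\mathcal G_q$ and the convexity of $Q_{\rm ad}$. ∎

By strict complementarity, the critical cone

$$
\{\zeta\in H^1\mid\zeta\le0\text{ q.e. on }\bar{\mathcal A},\ \langle\bar\lambda,\zeta\rangle=0\}
$$

equals $H(\bar\varphi)$. Hence (6.1) is the system of strong stationarity in the sense of [10, 11]. Penalization leads to the same system.

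**Theorem 6.4.** *Let $\varphi^-\in\mathcal R$ and $\eta\ge\eta_0$. Then*

$$
\sup_{q\in Q_{\rm ad}}\big(|f_\gamma(q)-f(q)|+\|\nabla f_\gamma(q)-\nabla f(q)\|_Q\big)\to0\qquad(\gamma\to\infty).
$$

*If $\gamma_i\to\infty$ and $q_i$ is a stationary point of $f_{\gamma_i}$ on $Q_{\rm ad}$, then $(q_i)$ is relatively compact in $Q$, and every accumulation point satisfies (6.1).*

*Proof.* For $\gamma<\infty$, the state equation is smooth, and Lemma 3.3 gives the usual formula $\nabla f_\gamma(q)=B^*\mathbf z_\gamma(q)+\alpha q$, cf. [4]. Here $\mathbf z_\gamma(q)$ solves $A'(\mathbf u)\mathbf z+\mu=(u-u_d,0)$, with $\mathbf u=G_\gamma(q)$ and $(z^\varphi,\mu)\in\mathcal N_\gamma(\varphi,\lambda)$.

The values converge uniformly by Lemma 3.4. Let $\gamma_i\to\infty$ and $q_i\rightharpoonup q$ in $Q_{\rm ad}$. Both $G_{\gamma_i}(q_i)$ and $G(q_i)$ converge to $G(q)$ in $W$, and the multipliers converge by the state equation. By Corollary 6.2 (i), both $\mathbf z_{\gamma_i}(q_i)$ and $\mathbf z(q_i)$ converge to $\mathbf z(q)$ in $V$. Weak compactness of $Q_{\rm ad}$ now gives uniform convergence of the gradients.

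A stationary point $q_i$ is the projection of $-B^*\mathbf z_{\gamma_i}(q_i)/\alpha$ onto $Q_{\rm ad}$. A weakly convergent subsequence therefore converges strongly, and its limit $q$ is the projection of $-B^*\mathbf z(q)/\alpha$. This is (6.1). ∎

## 7. Local superlinear convergence of Algorithm 4.1

Let $\varphi^-\in\mathcal R$. Let $\bar q\in Q_{\rm ad}$ satisfy the quadratic growth condition

$$
f(q)\ge f(\bar q)+c_g\|q-\bar q\|_Q^2\qquad\forall\,q\in Q_{\rm ad}\text{ with }\|q-\bar q\|_Q\le r_g, \tag{7.1}
$$

for some $c_g,r_g>0$. Put $\bar{\mathbf u}=G(\bar q)$ and $\bar{\mathbf z}=\mathbf z(\bar q)$. Negative powers of $\gamma_k=\infty$ are understood to be zero.

We have no second derivative of $f$ at our disposal. Nevertheless, the subproblem approximates $f$ to second order.

**Lemma 7.1.** *There is a nondecreasing function $\sigma$, with $\sigma(t)\to0$ as $t\to0$, such that the following holds. If $q\in Q_{\rm ad}$ and*

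$$
t=\|\mathbf u^k-\bar{\mathbf u}\|_W+\|\mathbf z^k-\bar{\mathbf z}\|_V+\|q-\bar q\|_Q
$$

*is sufficiently small, then for every $\gamma_k\in[1,\infty]$,*

$$
\|G_{\gamma_k}(q;\mathbf u^k)-\bar{\mathbf u}\|_W\le c\big(\|q-\bar q\|_Q+\|\mathbf u^k-\bar{\mathbf u}\|_W^2+\gamma_k^{-2\beta}\big), \tag{7.2}
$$

$$
|m_k(q)-f(q)|\le\sigma(t)\big(\|\mathbf u^k-\bar{\mathbf u}\|_W^2+\|q-\bar q\|_Q^2\big)+c\gamma_k^{-2\beta}. \tag{7.3}
$$

*Proof.* The objective of (QP$_k$) is Lipschitz continuous on bounded subsets of $W$. By Lemma 3.4, it therefore suffices to treat $\gamma_k=\infty$. Let $\mathbf y=G_\infty(q;\mathbf u^k)$, with multiplier $\lambda$. Then

$$
A'(\mathbf u^k)(\mathbf y-\bar{\mathbf u})+\lambda-\bar\lambda=B(q-\bar q)+A(\bar{\mathbf u})-A(\mathbf u^k)-A'(\mathbf u^k)(\bar{\mathbf u}-\mathbf u^k).
$$

Lemma 3.3 gives (7.2). In particular, $\mathbf y\in\mathcal U$ for small $t$.

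Set $\mathbf d=\mathbf y-\mathbf u^k$ and $\mathbf r=A(\mathbf y)-A(\mathbf u^k)-A'(\mathbf u^k)\mathbf d$. In $W^\times$, we have

$$
\mathbf r=\tfrac12A''(\mathbf u^k)[\mathbf d,\mathbf d]+O(\|\mathbf d\|_W^3). \tag{7.4}
$$

The function $\mathbf y$ solves the nonlinear state system with a perturbed load, namely $A(\mathbf y)+\lambda=Bq+\mathbf r$. Lemma 3.3 gives $\|\mathbf y-G(q)\|_V\le c\|\mathbf r\|_{V^*}$. We claim that

$$
\|\mathbf y-G(q)-\mathcal G_{\bar q}\mathbf r\|=o(\|\mathbf r\|_{V^*})\qquad\text{uniformly as }t\to0.
$$

Otherwise, there is a sequence violating this along which $\mathbf r/\|\mathbf r\|_{V^*}$ converges weakly. This contradicts Corollary 6.2 (ii), since $V$ is compactly embedded in $L^2$.

Both $\mathbf y$ and $G(q)$ tend to $\bar{\mathbf u}$ as $t\to0$. By the symmetry of $\mathcal G_{\bar q}$, it follows that

$$
J(\mathbf y,q)-f(q)=\big(\bar u-u_d,(\mathcal G_{\bar q}\mathbf r)^u\big)+o(\|\mathbf r\|_{V^*})=\langle\mathbf r,\bar{\mathbf z}\rangle+o(\|\mathbf d\|_W^2).
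$$

Together with (7.4), this gives

$$
m_k(q)-f(q)=\tfrac12\langle A''(\mathbf u^k)[\mathbf d,\mathbf d],\bar{\mathbf z}-\mathbf z^k\rangle+o(\|\mathbf d\|_W^2)=o(\|\mathbf d\|_W^2).
$$

Finally, $\|\mathbf d\|_W\le c(\|\mathbf u^k-\bar{\mathbf u}\|_W+\|q-\bar q\|_Q)$ by (7.2). ∎

We arrive at the convergence theorem. Write

$$
e_k=\|\mathbf u^k-\bar{\mathbf u}\|_W+\|q^k-\bar q\|_Q.
$$

**Theorem 7.2.** *Let $\varphi^-\in\mathcal R$ and $\eta\ge\eta_0$, and let $\bar q$ satisfy (7.1). There are $\omega_0,C>0$ such that, for every $\omega\in(0,\omega_0]$, there exist $\rho>0$ and $\bar\gamma<\infty$ with the following properties.*

*If $e_0+\|\mathbf z^0-\bar{\mathbf z}\|_V\le\rho$ and $\gamma_k\in[\bar\gamma,\infty]$ for all $k$, then Algorithm 4.1 is well defined. Every sequence it generates satisfies*

$$
e_{k+1}\le\theta_ke_k+C\gamma_k^{-\beta}\qquad\text{with }0\le\theta_k\le\tfrac12. \tag{7.5}
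$$

*If $\gamma_k\to\infty$, then $e_k\to0$, $\mathbf z^k\to\bar{\mathbf z}$ in $V$, and $\theta_k\to0$. In particular, for $\gamma_k\equiv\infty$, the iterates $(\mathbf u^k,q^k)$ converge Q-superlinearly in $W\times Q$.*

*Proof.* We first consider the adjoint update. Suppose that $\|\mathbf z^k-\bar{\mathbf z}\|_V\le1$. As $e_k+e_{k+1}\to0$, the right-hand side of (4.1) tends to $(\bar u-u_d,0)$ in $V^*$, and $\lambda^{k+1}\to\bar\lambda$ by (3.5). Corollary 6.2 (i) applies along any such sequence. After enlarging $\sigma$, we therefore have

$$
\|\mathbf z^{k+1}-\bar{\mathbf z}\|_V\le\sigma(e_k+e_{k+1}) \tag{7.6}
$$

for small $e_k+e_{k+1}$. This holds for every $\gamma_k$ and every choice in Step 2.

Let $\bar t\le\min(1,r_g)$ be so small that Lemma 7.1 and (7.6) apply up to $\bar t$, and that $\sigma(\bar t)\le c_g/2$. Put $\omega_0=\bar t/4$ and let $\rho\le\omega\le\omega_0$. Assume that

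$$
e_k\le\rho,\qquad\|\mathbf z^k-\bar{\mathbf z}\|_V\le\bar t/4. \tag{7.7}
$$

Then $\mathbf u^k\in\mathcal U$, and $\bar q$ is feasible for (QP$_k$). Moreover,

$$
t_k:=e_k+\|\mathbf z^k-\bar{\mathbf z}\|_V+\|q^{k+1}-\bar q\|_Q\le\bar t.
$$

Since $m_k(q^{k+1})\le m_k(\bar q)$, the estimates (7.1) and (7.3) give

$$
c_g\|q^{k+1}-\bar q\|_Q^2\le f(q^{k+1})-f(\bar q)\le\sigma(t_k)\big(2e_k^2+\|q^{k+1}-\bar q\|_Q^2\big)+c\gamma_k^{-2\beta}.
$$

We absorb the term containing $q^{k+1}$ on the right and use (7.2). This gives the inequality in (7.5) with

$$
\theta_k=C\big(\sigma(t_k)^{1/2}+e_k\big),
$$

where $C$ does not increase when $\bar t$ is reduced.

Now fix $\bar t$ such that $C(\sigma(\bar t)^{1/2}+\bar t)\le\frac12$. Choose $\rho\le\omega$ with $\sigma(2\rho)\le\bar t/4$, and then $\bar\gamma$ with $C\bar\gamma^{-\beta}\le\rho/2$. By (7.5) and (7.6), condition (7.7) passes from $k$ to $k+1$. It thus holds for all $k$.

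If $\gamma_k\to\infty$, then (7.5) gives $e_k\to0$, and (7.6) gives $\mathbf z^k\to\bar{\mathbf z}$. Hence $t_k\to0$ and $\theta_k\to0$. ∎

One may start from any $q^0\in Q_{\rm ad}$ sufficiently close to $\bar q$ in $L^2$, with $\mathbf u^0=G(q^0)$ and $\mathbf z^0=\mathbf z(q^0)$, since both depend continuously on $q^0$. The trust region is centered at the current iterate and does not involve the unknown solution.

**Remark 7.3.** The proof uses strict complementarity only at $\bar q$. The role of Theorem 5.7 is to provide it in advance, for all targets, cost parameters and admissible sets.

The rate obtained is superlinear, whereas [1] obtains a quadratic rate for fixed $\gamma$. Our subproblems are in general nonconvex, and for finite $\gamma_k$ they keep the penalty term unlinearized. Finally, Theorem 5.7 cannot simply be iterated over several time steps, because the obstacles of later steps depend on the earlier controls and need not be smooth.

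## Appendix A. Auxiliary results

### A.1. Proof of Lemma 5.3

Let $x_0=0$, and let $P$ be the polynomial associated with $F$. The map $h\mapsto L((1-|x|^2)h)$ is injective on polynomials of degree at most $j-1$, by uniqueness for the Dirichlet problem. It is therefore bijective. Thus $Lv_0=\operatorname{div}P$ has a polynomial solution of degree at most $j+1$, with coefficients bounded by $c[F]_j$. After subtracting $v_0$ and $P$, we may assume that

$$
|F|_r\le br^{j+1/2},\qquad\|\nabla v\|_4\le b,
$$

where $b$ is a constant multiple of the right-hand side of the asserted estimate.

Let $E(r)$ be the minimum of $|\nabla(v-h)|_r$ over all polynomials $h$ of degree at most $j+1$ with $Lh=0$. Let $h_r$ be a minimizer. On $B_r$, write $v-h_r=v_1+v_2$, where $v_1\in W_0^{1,4}(B_r)$ solves $Lv_1=\operatorname{div}F$. The $L^4$ estimate for systems with constant coefficients gives $|\nabla v_1|_r\le c|F|_r$.

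We have $Lv_2=0$, and the same holds for the Taylor polynomial of $v_2$ of degree $j+1$. Interior estimates therefore give, for $0<\vartheta\le1/2$,

$$
E(\vartheta r)\le c\vartheta^{j+1}E(r)+c_\vartheta br^{j+1/2}.
$$

Choose $\vartheta$ with $c\vartheta^{1/2}\le1/2$. Iteration yields $E(r)\le cbr^{j+1/2}$.

For $i\le j$, the coefficients of degree $i$ of $\nabla(h_r-h_{\vartheta r})$ are thus bounded by $cbr^{j+1/2-i}$. Along the radii $\vartheta^\nu r_0$, the polynomials $\nabla h_r$ converge to a gradient. Summing the geometric series gives the required bounds for its coefficients and for the remainder. ∎

### A.2. Proof of Lemma 5.5

We follow Tougeron's argument [22] that nonisolated critical points have infinite codimension. We use standard facts on semialgebraic sets from [30]: the Tarski–Seidenberg theorem, the fiber dimension formula, and the fact that projections and closures do not increase dimension.

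For $\ell\ge2$, let $\mathcal P_\ell$ be the space of polynomials of degree at most $\ell$ without constant and linear terms. Let $\Sigma_\ell\subset\mathcal P_\ell$ be the set where (5.4) fails. It is semialgebraic. We claim that

$$
\operatorname{codim}\Sigma_{\ell^2+1}\ge\operatorname{codim}\Sigma_\ell+1. \tag{A.1}
$$

Put $\nu=\ell^2$. Let $\mathfrak m=(y_1,y_2)\subset\mathbb R[y]$, and let $I(\tilde P)$ be the ideal generated by $\partial_1\tilde P$ and $\partial_2\tilde P$. Suppose that $\tilde P\in\mathcal P_{\nu+1}$ satisfies

$$
\dim\mathbb R[y]/(I(\tilde P)+\mathfrak m^{\nu+1})\le\nu. \tag{A.2}
$$

The chain $I(\tilde P)+\mathfrak m^j$, $0\le j\le\nu+1$, then cannot decrease strictly at every step. Hence $\mathfrak m^j\subset I(\tilde P)+\mathfrak m^{j+1}$ for some $j\le\nu$. Near the origin, this gives

$$
|y|^j\le c|\nabla\tilde P(y)|+c|y|^{j+1}.
$$

Therefore $\tilde P\notin\Sigma_{\nu+1}$.

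Fix $P\in\mathcal P_\ell$, and consider the affine space of all $\tilde P\in\mathcal P_{\nu+1}$ with truncation $P$. If $P\notin\Sigma_\ell$, this space does not meet $\Sigma_{\nu+1}$.

In any case, the space contains $\tilde P=P+y_1^{\ell+1}+y_2^{\ell+1}$. Modulo $I(\tilde P)$, both $y_1^\ell$ and $y_2^\ell$ equal polynomials of lower degree. The quotient $\mathbb R[y]/I(\tilde P)$ is therefore spanned by the $\nu$ monomials $y_1^ay_2^b$ with $a,b<\ell$, and (A.2) holds.

Condition (A.2) is a lower bound for the rank of a matrix depending linearly on $\tilde P$. It thus fails only on a proper algebraic subset of the affine space. The fiber dimension formula proves (A.1).

By (A.1), we can choose $\ell\ge m+2$ with

$$
\operatorname{codim}\Sigma_\ell\ge\dim\mathcal P_{m+1}+3.
$$

Let $\pi$ be the projection onto the terms of degrees $m+2,\dots,\ell$. The closed semialgebraic set $Z=\overline{\pi\Sigma_\ell}$ has codimension at least three in $\pi\mathcal P_\ell$. It is a finite union of submanifolds of codimension at least three.

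Let $\mathcal T$ be a translation invariant, finite-dimensional space of $2\pi$-periodic trigonometric polynomials that realizes all Taylor polynomials of degree $\ell$ at a point. Write $j_x^\ell\psi$ for the Taylor polynomial of $\psi$ at $x$. The map

$$
\mathcal T\times(\mathbb R/2\pi\mathbb Z)^2\ni(\psi,x)\mapsto\pi j_x^\ell\psi
$$

is a submersion. The preimage of $Z$ therefore has dimension at most $\dim\mathcal T-1$, and its projection to $\mathcal T$ is a null set.

Choose $\psi$ outside this null set. The compact set of all $\pi j_x^\ell\psi$ has distance at least some $\tau>0$ from $Z$, in the maximum norm of the coefficients. Every $P$ as in the statement then satisfies $\pi P\notin Z$, and hence $P\notin\Sigma_\ell$. ∎
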